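\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage[reqno]{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\textrm{Pr}}
\newcommand{\SNR}{\textrm{SNR}}
\newcommand{\Geo}{\textrm{Geo}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Tc}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Rectified Expansion Coding: Achieving the Capacity of an AEN Channel at Every SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expansion coding reduces the additive exponential noise (AEN) channel to binary symmetric channels (BSCs), and is known to approach capacity as the SNR tends to infinity. A modified expansion is introduced that approaches capacity at every SNR. The code is placed on the digits of a signed integer, of which only the positive part is transmitted. The difference between the quantized output and this integer has independent digits, so each level is decoded from hard decisions by the syndrome decoder of a linear BSC code. For $\SNR\geq1$, a gap of $\epsilon$ is reached with $\log\SNR+\frac12\log\frac1\epsilon+\log\log\frac1\epsilon+O(1)$ levels. The best previous guarantee used $\log\SNR+2\log\frac1\epsilon+O(1)$ levels and required an SNR of order at least $1/\epsilon$. For each fixed $\SNR>1$ and all sufficiently small $\epsilon$, the scheme needs at most one level more than any scheme with equally spaced inputs. A polar implementation is given, and the rate of the original scheme is shown to stay below capacity at every finite SNR.
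\end{abstract}

\section{Introduction}

In this work, we show that the additive exponential noise (AEN) channel can be reduced to binary symmetric channels (BSCs) with an arbitrarily small loss of rate, whatever the SNR. We build on the expansion coding method of Koyluoglu, Appaiah, Si, and Vishwanath~\cite{KASV}. Their transmitter sends independent binary codewords on the digits of the input, and their receiver decodes upwards from the lowest digit, removing carryovers as it goes. The method loses rate at finite SNR, where the optimal input has an atom at zero. We spread this atom over the negative integers: the encoder selects a signed integer, and sends zero whenever that integer is negative. For a suitable distribution, the quantized output minus the signed integer is exactly geometric, and is independent of the output. Its digits serve as the BSC noises. We call the method \emph{rectified expansion coding}.

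Our main result (Theorem~\ref{thm:gap}) bounds the gap to capacity at every $\SNR>0$. The loss from omitting low levels decreases by a factor of four with each added level, and the loss from omitting high levels decreases doubly exponentially. For $\SNR\geq1$, a gap of $\epsilon\leq1/2$ nats is reached with
\[
\log\SNR+\tfrac12\log\tfrac1\epsilon+\log\log\tfrac1\epsilon+O(1)
\]
levels. For fixed $\SNR>1$ and sufficiently small $\epsilon$, no scheme with equally spaced inputs can save more than one level, whatever its code and decoder (Corollary~\ref{cor:levels}). Any capacity-achieving linear BSC codes can be used if the complexity of the encoder is unrestricted (Theorem~\ref{thm:rate}). With polar codes, encoding and decoding take $O(n\log n)$ real operations per level, and a block length $n$ polynomial in $1/\epsilon$ and in the number of levels suffices (Theorem~\ref{thm:polar}).

The capacity of the AEN channel was found by Verd\'u~\cite{Verdu}. Martinez~\cite{Martinez} designed constellations with a high-SNR loss of $0.76$~dB, and Le~Goff~\cite{LeGoff} reported a smaller loss numerically. The main theorem of~\cite{KASV} gives a gap of $\epsilon$ nats when $1+\SNR\geq256/\epsilon^2$. The strongest result on expansion coding that we know of is due to Si, Koyluoglu, Appaiah, and Vishwanath~\cite[Theorem~7]{SKAV}, who weakened this condition to $\SNR\geq5/\epsilon$. Both results use $\log\SNR+2\log\frac1\epsilon+O(1)$ levels. A better analysis of that scheme cannot remove the condition on the SNR (Theorem~\ref{thm:old}). Capacity itself can also be approached by discretizing the input and using codes for general asymmetric channels, such as those of~\cite{HY}. Our contribution is to reach it through BSC decoders, and to determine the number of levels that this takes.

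Several ingredients are classical. The independence of the digits of an exponential variable appears in Marsaglia~\cite{Marsaglia}. The independence of the minimum and the difference of two geometric variables was studied by Ferguson~\cite{Ferguson} and Crawford~\cite{Crawford}. Rectification plays the part that MMSE scaling plays for the Gaussian channel in the work of Erez and Zamir~\cite{EZ}, and especially in lattice Gaussian coding~\cite{LB} and polar lattices~\cite{LYLW}. For shaping, we use random binning as in~\cite{YAG} and the polar technique of Honda and Yamamoto~\cite{HY}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:geo} gives the two facts about geometric variables that we need. Section~\ref{sec:EM} presents the scheme, the main results, the converses, and numerical examples. Section~\ref{sec:disc} contains closing remarks, and two proofs are deferred to the appendices.

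\section{Channel model and background}\label{sec:model}

The AEN channel is
\begin{equation}
Y_i=X_i+N_i,\qquad i=1,\dots,n,
\end{equation}
where the $N_i$ are i.i.d.\ exponential. We choose units so that $\EE N_i=1$, and write $S>0$ for the SNR. A code maps a uniform message from a set $\Mc$ to inputs satisfying
\begin{equation}\label{eq:power}
X_i\geq0,\qquad \frac1n\sum_{i=1}^n\EE X_i\leq S .
\end{equation}
Its rate is $\frac1n\ln|\Mc|$, and its error probability is averaged over messages. Rates and entropies are in nats, while $\log$ is to base $2$. Put
\begin{equation}
a\triangleq1+S,\qquad \theta\triangleq\frac{S}{1+S}=1-\frac1a .
\end{equation}
The capacity is $C=\ln a$~\cite{Verdu}. The optimal input is zero with probability $1/a$, and is otherwise exponential with mean $a$.

We write $H(p)$ for the binary entropy, $p\otimes q=p(1-q)+q(1-p)$, and $u^{\pm}=\max\{\pm u,0\}$. The distribution $\Geo(t)$ has mass $(1-t)t^k$ at $k=0,1,\dots$. It has the largest entropy among distributions on the nonnegative integers with mean at most $t/(1-t)$.

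Fix a step $\delta>0$. By memorylessness, $G\triangleq\lfloor N/\delta\rfloor$ is $\Geo(e^{-\delta})$ and is independent of $N-\delta G$. Hence, an input on $\{0,\delta,2\delta,\dots\}$ has $I(X;Y)=H(X/\delta+G)-H(G)$. Let $b>1$ be the unique solution of
\begin{equation}\label{eq:b}
\frac{\delta}{e^{\delta/b}-1}-\frac{\delta}{e^{\delta}-1}=S .
\end{equation}
By the maximum entropy property, every such input with $\EE X\leq S$ satisfies
\begin{equation}\label{eq:Cdelta}
I(X;Y)\leq C_\delta\triangleq H\big(\Geo(e^{-\delta/b})\big)-H\big(\Geo(e^{-\delta})\big).
\end{equation}
This is the familiar capacity formula for additive geometric noise.

\section{Geometric Distribution: Binary Expansion and Rectification}\label{sec:geo}

The first lemma is the discrete form of the expansion used in~\cite{Marsaglia,KASV}.

\begin{lemma}\label{lem:digits}
The binary digits of a $\Geo(e^{-\lambda})$ variable are independent, and the digit of weight $2^l$ equals one with probability $1/(1+e^{\lambda2^l})$.
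\end{lemma}
\begin{IEEEproof}
Put $t=e^{-\lambda}$. Since $\prod_{l\geq0}(1+t^{2^l})=1/(1-t)$, the mass at $k=\sum_l2^lk_l$ is $(1-t)t^k=\prod_{l\geq0}t^{2^lk_l}/(1+t^{2^l})$.
\end{IEEEproof}

The second lemma is the independence of minimum and difference~\cite{Ferguson,Crawford}, read in the reverse direction.

\begin{lemma}\label{lem:rect}
Let $r,s\in(0,1)$ and $\kappa=(1-r)(1-s)/(1-rs)$. Let $G\sim\Geo(rs)$ be independent of $U$, where
\begin{equation}\label{eq:U}
\Prob\{U=u\}=\kappa\,r^{u^+}s^{u^-},\qquad u\in\mathbb{Z}.
\end{equation}
Then $K\triangleq U^++G$ and $Z\triangleq U^-+G$ are independent, with $K\sim\Geo(r)$ and $Z\sim\Geo(s)$. Moreover,
\begin{equation}\label{eq:identity}
K=U+Z,\qquad H(U)-H(Z)=H(K)-H(G).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The map $(u,g)\mapsto(k,z)=(u^++g,u^-+g)$ is a bijection from $\mathbb{Z}\times\mathbb{Z}_{\geq0}$ to $\mathbb{Z}_{\geq0}^2$, with inverse $u=k-z$, $g=\min\{k,z\}$. The mass of $(u,g)$ is
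\[
\kappa\,r^{u^+}s^{u^-}(1-rs)(rs)^g=(1-r)r^k\cdot(1-s)s^z .
\]
This gives the law of $(K,Z)$. As bijections preserve entropy, $H(U)+H(G)=H(K)+H(Z)$.
\end{IEEEproof}

Thus, a receiver that observes $U^++G$ may proceed as though $U$ had been sent and the geometric noise $Z$ had been added. This noise has more entropy than $G$, but by~\eqref{eq:identity} the entropy of $U$ makes up for it exactly.

\section{Modulation with rectified expansions}\label{sec:EM}

We use $m$ levels, with weights $\delta2^l$ for $l=0,\dots,m-1$, and set
\[
Q\triangleq2^m,\qquad A\triangleq\delta Q .
\]
(The levels $-L_1,\dots,L_2$ of~\cite{KASV} correspond to $\delta=2^{-L_1}$ and $m=L_1+L_2+1$.) With $b$ from~\eqref{eq:b}, let $U$ have the law~\eqref{eq:U} for
\begin{equation}
r=e^{-\delta/b},\qquad s=e^{-\delta(1-1/b)} .
\end{equation}
Since $rs=e^{-\delta}$, Lemma~\ref{lem:rect} applies with $G=\lfloor N/\delta\rfloor$. The code symbol $W$, the channel input $X$, and the receiver's $m$-bit observation $D$ are
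\begin{equation}\label{eq:scheme}
W\triangleq U\bmod Q,\qquad X\triangleq\delta W\cdot\mathbf{1}\{U\geq0\},\qquad D\triangleq\lfloor Y/\delta\rfloor\bmod Q,
\end{equation}
with residues taken in $\{0,\dots,Q-1\}$. Note that $X=\delta(U^+\bmod Q)$. As $U\geq Q$ with positive probability, \eqref{eq:b} gives
\begin{equation}\label{eq:slack}
\EE X<\delta\,\EE U^+=\delta(\EE K-\EE G)=S .
\end{equation}
Furthermore, $\lfloor Y/\delta\rfloor=X/\delta+G\equiv K\pmod Q$, and therefore
\begin{equation}\label{eq:modQ}
D\equiv W+Z\pmod Q .
\end{equation}

\subsection{Decoding the levels and their carryovers}

Let $W_l$, $Z_l$, and $D_l$ be the digits of weight $2^l$, and let $W_{<l}=(W_0,\dots,W_{l-1})$. A superscript $n$ denotes a block of $n$ symbols. Written digit by digit, \eqref{eq:modQ} becomes
\begin{equation}\label{eq:level}
D_l\oplus c_l=W_l\oplus Z_l,\qquad c_0=0,\qquad c_{l+1}=\textrm{majority}(W_l,Z_l,c_l).
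\end{equation}
By Lemma~\ref{lem:digits}, the $Z_l$ are independent Bernoulli variables with parameters
\begin{equation}
z_l\triangleq\frac{1}{1+e^{\delta2^l(1-1/b)}} .
\end{equation}
A receiver that knows $W_{<l}$ can compute the carryover $c_l$, and so it knows $W_l\oplus Z_l$. Here $Z_l$ need not be independent of $W_l$. This does no harm when linear codes are used, because the success of a syndrome decoder depends only on the error pattern.

\begin{theorem}\label{thm:rate}
Fix $S>0$, $\delta>0$, and $m\geq1$. For each level $l$, take any sequence of binary linear codes of length $n$ with $k_l$ parity checks, such that $(k_l/n)\ln2\to H(z_l)$, together with syndrome decoders whose block error probability on BSC$(z_l)$ tends to zero. Then every rate below
\begin{equation}\label{eq:rate}
R^*\triangleq\sum_{l=0}^{m-1}\big[H(W_l|W_{<l})-H(z_l)\big]=H(W)-H(Z\bmod Q)
\end{equation}
is achievable with inputs in $\{0,\delta,\dots,(Q-1)\delta\}$, by a receiver that reads only $D^n$ and calls each of the $m$ decoders once. The encoder is deterministic, though not necessarily efficient, and every codeword satisfies $\sum_ix_i\leq nS$.
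\end{theorem}
\begin{IEEEproof}
Let $\mathbf{P}_l$ be the parity-check matrices and $k=\sum_lk_l$. Consider first an ideal experiment, in which $U^n$ is i.i.d.\ and the receiver is given the syndromes $\sigma=(\mathbf{P}_lW_l^n)_{l<m}$. From~\eqref{eq:level}, it computes $\mathbf{P}_lZ_l^n$, decodes $Z_l^n$, and obtains $W_l^n$ and the next carryovers. Each $Z_l^n$ is i.i.d.\ Bernoulli$(z_l)$, so $W^n$ is recovered with probability tending to one. By~\eqref{eq:slack}, also $\Prob\{\sum_iX_i>nS\}\to0$.

We now attach messages by random binning. Let $0<R<R^*$ and $|\Mc|=\lceil e^{nR}\rceil$, and fix $0<\eta<R^*-R$. Let $\Tc$ be the set of words $w^n$ of probability at most $p_0=e^{-n(H(W)-\eta)}$, so that $\Prob\{W^n\notin\Tc\}\to0$. Let $\phi$ be a uniformly random function from words to $\Mc$. Write $\pi(\sigma)$ for the total probability of the words in $\Tc$ with syndrome $\sigma$, and $\pi_\phi(\sigma,j)$ for that of the subset mapped to $j$. The latter has mean $\pi(\sigma)/|\Mc|$ and variance at most $p_0\pi(\sigma)/|\Mc|$. By the Cauchy--Schwarz inequality,
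\[
\EE_\phi\sum_{\sigma,j}\Big|\pi_\phi(\sigma,j)-\frac{\pi(\sigma)}{|\Mc|}\Big|\leq\sqrt{2^k|\Mc|p_0}\to0 .
\]
Thus, for some $\phi$, the law of $(\sigma,\phi(W^n))$ is within $o(1)$ in total variation of the law of $\sigma$ paired with an independent uniform message.

In the actual scheme, $\sigma$ is drawn from its marginal law and shared. To send $j$, the encoder draws $U^n$ from its conditional law given $\sigma$ and $\phi(W^n)=j$ (arbitrarily, if this event is null). The receiver applies $\phi$ to its estimate of $W^n$. This experiment is within $o(1)$ of the ideal one in total variation. Hence, with probability $1-o(1)$, the message is recovered and $\sum_iX_i\leq nS$. By averaging, the same holds for some fixed $\sigma$ and some fixed value of the encoder's randomness. Finally, replace each codeword with $\sum_ix_i>nS$ by the zero word.
\end{IEEEproof}

\subsection{The gap to capacity}

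We now bound $\Delta C\triangleq C-R^*$. The following lemma, proved in Appendix~\ref{app:grid}, measures the loss caused by the step $\delta$.

\begin{lemma}\label{lem:grid}
For all $S,\delta>0$, with $\delta_0=\min\{\delta,1\}$,
\begin{equation}\label{eq:grid}
\Big(1-\frac{\delta_0^2}{20}\Big)\frac{\theta^2\delta_0^2}{24}\leq C-C_\delta\leq\frac{\theta^2}{6}\sinh^2\frac\delta2 .
\end{equation}
If $\delta\leq1$, then also $a\leq b\leq a+\delta^2$.
\end{lemma}

Both sides of~\eqref{eq:grid} are asymptotic to $\theta^2\delta^2/24$ as $\delta\to0$. Our main theorem shows that the scheme loses very little beyond this.

\begin{theorem}\label{thm:gap}
For every $S>0$, $0<\delta\leq1$, and $m\geq1$,
\begin{equation}\label{eq:gap}
\Delta C\leq\frac{\theta^2}{6}\sinh^2\frac\delta2+\frac{2(1+x)}{e^x-1},\qquad\text{where }x\triangleq\frac{\theta\delta2^m}{a+\delta^2}.
\end{equation}
In particular, for every $S>0$ and $0<\epsilon\leq1/2$, we have $\Delta C\leq\epsilon$ with
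\begin{equation}\label{eq:choice}
\delta=\min\Big\{1,\frac{\sqrt{11\epsilon}}{\theta}\Big\},\qquad
m=\left\lceil\log\frac{2(2+S)\ln(8/\epsilon)}{\min\{\theta,\sqrt{11\epsilon}\}}\right\rceil .
\end{equation}
\end{theorem}
\begin{IEEEproof}
As $W$ is a function of $U$, we get from~\eqref{eq:rate} and~\eqref{eq:identity} that
\begin{equation}\label{eq:wrap}
R^*\geq H(U)-H(U|W)-H(Z)=C_\delta-H(U|W).
\end{equation}
Let $J$ be the integer for which $(J-1+\theta)Q\leq U<(J+\theta)Q$. Each of these intervals contains exactly $Q$ consecutive integers. Thus $(W,J)$ determines $U$, and $H(U|W)\leq H(J^+)+H(J^-)$.

We have $-Z\leq U\leq K$, and Lemma~\ref{lem:grid} gives $b\leq a+\delta^2$ and $1-1/b\geq\theta$. Hence, for every integer $j\geq1$,
\begin{align*}
\Prob\{J\geq j\}&\leq\Prob\{K\geq j\theta Q\}\leq e^{-j\theta A/b}\leq e^{-jx},\\
\Prob\{J\leq-j\}&\leq\Prob\{Z\geq j(1-\theta)Q\}\leq e^{-j(1-1/b)A/a}\leq e^{-jx}.
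\end{align*}
So $J^+$ and $J^-$ have means at most $1/(e^x-1)$, and each has entropy at most
\[
H\big(\Geo(e^{-x})\big)=\frac{x}{e^x-1}-\ln(1-e^{-x})\leq\frac{1+x}{e^x-1}.
\]
Together with~\eqref{eq:wrap} and~\eqref{eq:grid}, this proves~\eqref{eq:gap}.

Now take the values in~\eqref{eq:choice}. Since $\sinh(\delta/2)\leq\delta\sinh(1/2)$, the first term in~\eqref{eq:gap} is at most $\theta^2\delta^2/22\leq\epsilon/2$. Next, $\theta\delta=\min\{\theta,\sqrt{11\epsilon}\}$ and $a+\delta^2\leq2+S$, so $x\geq2\ln(8/\epsilon)\geq1$. Then $1+x\leq2x\leq4\sinh(x/2)$, and the second term is at most $4e^{-x/2}\leq\epsilon/2$.
\end{IEEEproof}

For $S\geq1$, the choice~\eqref{eq:choice} has $m=\log S+\frac12\log\frac1\epsilon+\log\log\frac1\epsilon+O(1)$, with an absolute implied constant. With polar codes, the encoder also becomes efficient. The proof of the next theorem is in Appendix~\ref{app:polar}.

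\begin{theorem}\label{thm:polar}
There is an absolute constant $\mu$ with the following property. Let $0<\epsilon\leq1/2$ and $C>4\epsilon$, and let $\delta$ and $m$ be given by~\eqref{eq:choice} for the SNR $(1-\epsilon)S$. For every power of two $n\geq(m/\epsilon)^\mu$, there exists a deterministic rectified expansion code of length $n$ with $m$ levels, rate at least $C-4\epsilon$, and error probability at most $n^{-1/2}$. Every codeword satisfies $\sum_ix_i\leq nS$, and the receiver reads only $D^n$. Given the description of the code, encoding and decoding take $O(mn\log n)$ real arithmetic operations and evaluations of elementary functions.
\end{theorem}

\subsection{Converse results}

A code whose symbols lie in a given set cannot reliably exceed the largest value of $I(X;Y)$ over inputs on that set with $\EE X\leq S$. The following bounds therefore apply to all codes and all decoders.

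\begin{theorem}\label{thm:converse}
Let $X\geq0$, $\EE X\leq S$, and $I(X;Y)\geq C-\epsilon$.
\begin{enumerate}
\item[(a)] If $X\in\delta\mathbb{Z}$, then $\epsilon\geq(1-\delta_0^2/20)\,\theta^2\delta_0^2/24$, where $\delta_0=\min\{\delta,1\}$.
\item[(b)] If $X\leq A$, then $\epsilon\geq\big(\frac{S}{S+2}\big)^2e^{-A/a}$.
\item[(c)] If $X$ takes at most $M$ values, then $\epsilon\geq\min\{\theta^2/385,\ S^2/(97M^2)\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (a) follows from~\eqref{eq:Cdelta} and~\eqref{eq:grid}. For the others, let $f$ be the density of $Y$, and let $g(y)=e^{-y/a}/a$ on $y\geq0$. Since $I(X;Y)=h(Y)-1$ and $\EE Y\leq a$,
\[
\epsilon\geq\ln a+\frac{\EE Y}{a}-h(Y)=D_{\rm KL}(f\|g)\geq\int(\sqrt f-\sqrt g)^2 .
\]
On an open interval $B\subset(0,\infty)$ with $\Prob\{X\in B\}=0$, the density $f$ is a constant multiple of $e^{-y}$. Projecting $\sqrt g$ onto $e^{-y/2}$ in $L^2(B)$ gives
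\begin{equation}\label{eq:proj}
\int_B(\sqrt f-\sqrt g)^2\geq(1-\rho_B)\int_Bg,\qquad
\rho_B\triangleq\frac{\big(\int_Be^{-y(1+1/a)/2}dy\big)^2}{\int_Be^{-y}dy\,\int_Be^{-y/a}dy}.
\end{equation}
For $B=(A,\infty)$, we have $\rho_B=4a/(a+1)^2$ and $\int_Bg=e^{-A/a}$. This proves (b).

For (c), divide $(0,\infty)$ into intervals of length $\Delta=\min\{1,2a/M\}$. At most $M$ of them contain a value of $X$ in their interior. As $g$ is decreasing, the others have total $g$-mass at least $e^{-M\Delta/a}\geq e^{-2}$. Put $F(v)=\ln(\sinh v/v)$. For $0<v\leq1/2$, inequality~\eqref{eq:sinh} of Appendix~\ref{app:grid} gives $F''(v)=v^{-2}-\sinh^{-2}v\geq19/60$. Evaluating the integrals in~\eqref{eq:proj},
\[
-\ln\rho_B=F\Big(\frac\Delta2\Big)+F\Big(\frac{\Delta}{2a}\Big)-2F\Big(\frac\Delta4+\frac{\Delta}{4a}\Big)\geq\frac{19}{60}\Big(\frac{\theta\Delta}{4}\Big)^2 .
\]
Using $1-e^{-v}\geq v-v^2/2$ and $\theta\Delta\leq1$, we get $1-\rho_B\geq\theta^2\Delta^2/52$. Thus $\epsilon\geq\theta^2\Delta^2/(52e^2)\geq\theta^2\Delta^2/385$, and (c) follows from $\theta a=S$.
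\end{IEEEproof}

\begin{corollary}\label{cor:levels}
Fix $S>0$. Let $m_{\rm rect}$ be the least $m$ for which some $\delta$ gives $\Delta C\leq\epsilon$. Let $m_{\min}$ be the least $m$ for which some input on $2^m$ equally spaced nonnegative points has $\EE X\leq S$ and $I(X;Y)\geq C-\epsilon$. As $\epsilon\to0$,
\[
m_{\min}\geq\log\frac{S\ln(1/\epsilon)}{\sqrt{24\epsilon}}-o(1),\qquad
m_{\rm rect}\leq\left\lceil\log\frac{(1+S)\ln(1/\epsilon)}{\sqrt{24\epsilon}}+o(1)\right\rceil .
\]
In particular, if $S>1$, then $m_{\rm rect}\leq m_{\min}+1$ for all sufficiently small $\epsilon$.
\end{corollary}
\begin{IEEEproof}
For the lower bound, translate the points so that the smallest is zero. This preserves $I(X;Y)$ and does not increase $\EE X$. Let $\delta$ be their spacing. Parts (a) and (b) of Theorem~\ref{thm:converse} give $\delta\leq(1+o(1))\sqrt{24\epsilon}/\theta$ and $\delta2^m\geq(1-o(1))\,a\ln(1/\epsilon)$. Dividing gives the claim.

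For the upper bound, put $\ell=\ln(1/\epsilon)$. Choose $\delta$ so that the first term in~\eqref{eq:gap} equals $\epsilon(1-1/\ell)$; then $\delta\sim\sqrt{24\epsilon}/\theta$. The second term is decreasing in $x$, and for small $\epsilon$ it is at most $\epsilon/\ell$ once $x\geq\ell+3\ln\ell$. The latter condition has the form $2^m\geq(1+o(1))\,a\ell/\sqrt{24\epsilon}$. The last assertion follows because $\log(1+1/S)<1$ for $S>1$.
\end{IEEEproof}

We next show that the original scheme had to be changed. With weights $w_l=\delta2^l$, noise parameters $q_l=1/(1+e^{w_l})$, and independent Bernoulli$(p_l)$ input digits, the rate obtained in~\cite{KASV,SKAV} by decoding carryovers is
\[
R_{\rm ind}=\sum_{l\in\mathbb{Z}}\big[H(p_l\otimes q_l)-H(q_l)\big].
\]
Treating carryovers as noise degrades each BSC, and so gives no more than this. Each summand is concave in $p_l$, so time sharing does not help either.

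\begin{theorem}\label{thm:old}
For every $S,\delta>0$, and all $p_l\in[0,1/2]$ with finitely many nonzero and $\sum_lw_lp_l\leq S$,
\[
C-R_{\rm ind}\geq\frac{S^2}{53(1+S)^3}.
\]
\end{theorem}
\begin{IEEEproof}
Let $y_l=1/(1+e^{w_l/a})$, and let $d(\cdot\|\cdot)$ be the binary divergence. We have $H(v)=\ln(1+e^{-w_l/a})+vw_l/a-d(v\|y_l)$ for every $v$, and $H(q_l)=\ln(1+e^{-w_l})+w_lq_l$. Therefore,
\[
H(p_l\otimes q_l)-H(q_l)=\ln\frac{1+e^{-w_l/a}}{1+e^{-w_l}}+\frac{w_lp_l}{a}-\theta w_lq_l-\Lambda_l,
\]
where $\Lambda_l\triangleq\frac2aw_lp_lq_l+d(p_l\otimes q_l\|y_l)\geq0$. Sum over $l\geq j$ and let $j\to-\infty$. By the product formula in Lemma~\ref{lem:digits}, the logarithms sum to $\ln\frac{1-e^{-w_j}}{1-e^{-w_j/a}}\to\ln a$. By the same lemma, $\sum_{l\geq j}w_lq_l=w_j/(e^{w_j}-1)\to1$. Since $\sum_lw_lp_l/a\leq\theta$, we obtain $C-R_{\rm ind}\geq\sum_l\Lambda_l$.

Take the level with $w_l\in[1,2)$. The quantities $w_lq_l$ and $w_lq_l(1-q_l)$ are log-concave functions of $w_l$. Their values at $1$ and $2$ show that they are at least $0.238$ and $0.196$, respectively. Hence,
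\[
\tau\triangleq y_l-q_l=\int_{w_l/a}^{w_l}\frac{e^v}{(1+e^v)^2}\,dv\geq\theta w_lq_l(1-q_l)\geq0.196\,\theta .
\]
If $p_l\geq\tau/2$, then $\Lambda_l\geq0.238\,\tau/a$. Otherwise, $p_l\otimes q_l\leq y_l-\tau/2$, and Pinsker's inequality gives $\Lambda_l\geq\tau^2/2$. In both cases, $\Lambda_l\geq\theta^2/(53a)$.
\end{IEEEproof}

\subsection{Numerical results}

Table~\ref{tab:levels} evaluates the bounds for a gap of $\epsilon=10^{-3}$ nats. For each listed pair $(m,\delta)$, the right side of~\eqref{eq:gap} is below $8.4\times10^{-4}$. The last column comes from
\[
2^m\geq S\sqrt{\frac{0.95}{24\epsilon}}\;\ln\frac{S^2}{(S+2)^2\epsilon},
\]
which follows from parts (a) and (b) of Theorem~\ref{thm:converse} when $\epsilon<0.95\,\theta^2/24$. For this gap, the theorem of~\cite{KASV} requires an SNR of about $84$~dB, and that of~\cite{SKAV} requires about $37$~dB. At $0$~dB, Theorem~\ref{thm:old} shows that $R_{\rm ind}$ misses the target with any number of levels.

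\begin{table}[ht]
\centering
\caption{Number of levels for a gap of $10^{-3}$ nats}
\label{tab:levels}
\begin{tabular}{c|c|c|c}
SNR & \cite[Theorem 7]{SKAV} & Bound~\eqref{eq:gap} & Lower bound (equal spacing)\\ \hline
$0$ dB & does not apply & $8$ \ ($\delta=0.27$) & $5$\\
$20$ dB & does not apply & $14$ \ ($\delta=0.14$) & $13$\\
$40$ dB & $40$ & $20$ \ ($\delta=0.14$) & $19$\\
$60$ dB & $47$ & $27$ \ ($\delta=0.14$) & $26$
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

We close with three remarks.

\begin{itemize}
\item The receiver keeps the form that it has in~\cite{KASV}: it reads binary digits, corrects Bernoulli errors, and passes carryovers upwards. The price of reaching capacity is that each level must be shaped conditionally on the lower ones. The codes of Theorems~\ref{thm:rate} and~\ref{thm:polar} are fixed by averaging, and we do not give an efficient deterministic algorithm for finding them.

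\item Unequal spacing can save only a few levels. By Theorem~\ref{thm:converse}(c), every constellation with a gap of $\epsilon<\theta^2/385$ has at least $S/\sqrt{97\epsilon}$ points. For $S\geq1$, the choice~\eqref{eq:choice} is thus within $\log\log\frac1\epsilon+O(1)$ bits per symbol of every such constellation. We do not know whether this last term can be removed while keeping BSC decoders.

\item Apart from rounding, the two bounds in Corollary~\ref{cor:levels} differ by $\log(1+1/S)+o(1)$, which is large at low SNR. The difference arises because the $m$ digits of $W$ must also represent the negative values of $U$, although these are never transmitted.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

Differentiating the partial fraction expansion of $\coth v$ gives
\[
\frac1{v^2}-\frac1{\sinh^2v}=2\sum_{k\geq1}\frac{k^2\pi^2-v^2}{(k^2\pi^2+v^2)^2}.
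\]
For $y\geq0$, we have $1-3y\leq(1-y)/(1+y)^2\leq1$. Using $\sum_k(k\pi)^{-2}=1/6$ and $\sum_k(k\pi)^{-4}=1/90$, we obtain
\begin{equation}\label{eq:sinh}
\frac13-\frac{v^2}{15}\leq\frac1{v^2}-\frac1{\sinh^2v}\leq\frac13,\qquad v>0 .
\end{equation}

Let $\psi(t)=\delta/(e^{\delta/t}-1)$, which is $\delta$ times the mean of $\Geo(e^{-\delta/t})$. Then $\psi'(t)=(v/\sinh v)^2$ with $v=\delta/(2t)$, and $\psi'$ is increasing in $t$. Put $\omega=1-\psi'$. This function is nonnegative and increasing in $\delta$. By~\eqref{eq:sinh}, for $t\geq1$,
\begin{equation}\label{eq:omega}
\Big(1-\frac{\delta_0^2}{20}\Big)\frac{\delta_0^2}{12t^2}\leq\omega(t)\leq\frac{\delta^2}{12t^2}.
\end{equation}
The derivative of the entropy of $\Geo(e^{-\delta/t})$ with respect to its mean is $\delta/t$. So~\eqref{eq:b} and~\eqref{eq:Cdelta} read
\begin{equation}\label{eq:integrals}
S=\int_1^b\psi'(t)\,dt,\qquad C_\delta=\int_1^b\frac{\psi'(t)}{t}\,dt .
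\end{equation}
The first identity gives $\int_a^b\psi'=\int_1^a\omega$. Hence, $b\geq a$ and
\[
b-a\leq\frac{1}{\psi'(1)}\int_1^a\omega(t)\,dt\leq\frac{\theta\delta^2}{12\,\psi'(1)}=\frac\theta3\sinh^2\frac\delta2 .
\]
For $\delta\leq1$, this is at most $\delta^2$.

Regard $a$ and $b$ as functions of $S$. By~\eqref{eq:integrals}, $dC_\delta/dS=1/b$, so
\[
\frac{d}{dS}(C-C_\delta)=\frac1a-\frac1b\leq\frac{b-a}{a^2}\leq\frac{S}{3(1+S)^3}\sinh^2\frac\delta2 .
\]
Both capacities vanish at $S=0$, and $\int_0^Sv(1+v)^{-3}dv=\theta^2/2$. This proves the upper bound in~\eqref{eq:grid}. For the lower bound,
\[
C-C_\delta=\int_1^a\frac{\omega(t)}{t}\,dt-\int_a^b\frac{\psi'(t)}{t}\,dt\geq\int_1^a\omega(t)\Big(\frac1t-\frac1a\Big)dt .
\]
Now apply~\eqref{eq:omega} and $\int_1^at^{-2}(1/t-1/a)\,dt=\theta^2/2$.

\section{Proof of Theorem~\ref{thm:polar}}\label{app:polar}

\subsection{Polarization}

For a bit $T$ with discrete side information $O$, let $\beta(T|O)=\EE\,2\sqrt{p(1-p)}$, where $p=\Prob\{T=1|O\}$. Let $n=2^t$, and let $\mathbf{F}_n=\mathbf{F}_n^{-1}$ be the polar transform. For $n$ i.i.d.\ copies of $(T,O)$, put $V^n=T^n\mathbf{F}_n$ and $\beta^{(i)}=\beta(V_i|V^{i-1},O^n)$. We use the following facts from Ar{\i}kan~\cite{Arikan,ArikanSource}.
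\begin{itemize}
\item With $\beta=\beta(T|O)$, we have $\beta^2\leq H(T|O)/\ln2\leq\log(1+\beta)$.
\item For a uniform index $i$, $\beta^{(i)}$ is the last term of a process $\beta_0=\beta(T|O),\beta_1,\dots,\beta_t$. Each step takes two independent copies $(T_1,O_1)$, $(T_2,O_2)$ of the current pair and tosses a fair coin. It moves either to $\beta(T_2|O_1,O_2,T_1\oplus T_2)=\beta_j^2$ or to $\beta(T_1\oplus T_2|O_1,O_2)\leq2\beta_j-\beta_j^2$.
\item The probabilities $\Prob\{V_i=1|V^{i-1},O^n\}$ can be computed successively in a total of $O(n\log n)$ operations.
\end{itemize}
Call $i$ \emph{low} if $\beta^{(i)}\leq n^{-2}$, and \emph{high} if $1-(\beta^{(i)})^2\leq n^{-4}$. The next lemma follows the known arguments for polynomially fast polarization~\cite{GX,HAU}. We include a proof because we need both extremes, with constants that do not depend on the source.

\begin{lemma}\label{lem:polar}
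There are absolute constants $c>0$ and $t_0$ such that, for every $(T,O)$ and $t\geq t_0$, at most $n^{1-c}$ indices are neither low nor high.
\end{lemma}
\begin{IEEEproof}
Put $\gamma_j=1-\beta_j^2$. A step of the first kind gives $\gamma_{j+1}=2\gamma_j-\gamma_j^2$. For a step of the second kind, let $\zeta_1,\zeta_2$ be the values of $2\sqrt{p(1-p)}$ for the two copies. The value for their sum is $\sqrt{1-(1-\zeta_1^2)(1-\zeta_2^2)}$, which is convex in each argument. Two applications of Jensen's inequality give $\gamma_{j+1}\leq\gamma_j^2$. Thus, $\beta_j$ and $\gamma_j$ are both nonnegative supermartingales. Each is at most squared by one kind of step, and at most doubled by the other.

The two kinds of step multiply $\beta\gamma$ by at most $u=\beta(1+\beta^2)$ and $v=(2-\beta)(1-\beta^2)$, respectively. Since $u+v=2-2\beta^2(1-\beta)$, the average $(\sqrt u+\sqrt v)/2$ is less than one for $0<\beta<1$. At both endpoints it equals $1/\sqrt2$. Its maximum $\lambda$ over $[0,1]$ is therefore less than one, and $\EE\sqrt{\beta_j\gamma_j}\leq\lambda^j$.

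Let $j=\lfloor t/2\rfloor$. Except with probability $\lambda^{j/2}$, we have $\beta_j\gamma_j\leq\lambda^j$. As $\beta_j+\gamma_j\geq1$, one of the two processes, say $\xi$, then has $\xi_j\leq2\lambda^j$. By the maximal inequality, it stays below $\lambda^{j/2}$ afterwards, except with probability $2\lambda^{j/2}$. By Hoeffding's inequality, at least $t/8$ of the remaining steps are of the kind that squares it, except with probability $e^{-t/16}$. Outside these events, $\xi_t\leq2^t\lambda^{jt/16}\leq n^{-4}$ for large $t$. The exceptional probability is at most $3\lambda^{j/2}+e^{-t/16}$, which is at most $n^{-c}$ for suitable absolute $c$ and $t_0$.
\end{IEEEproof}

\subsection{The code}

Use the scheme~\eqref{eq:scheme} designed for $S'=(1-\epsilon)S$. By Theorem~\ref{thm:gap},
\[
R^*\geq\ln(1+S')-\epsilon\geq C+\ln(1-\epsilon)-\epsilon\geq C-3\epsilon .
\]
Let $\Ic_l$ be the set of indices that are high for the pair $(W_l,W_{<l})$, and low for the bit $Z_l$ without side information. By the chain rule, the entropy bounds above, and Lemma~\ref{lem:polar}, at least $nH(W_l|W_{<l})/\ln2-1-n^{1-c}$ indices have the first property. Likewise, at most $nH(z_l)/\ln2+1+n^{1-c}$ indices lack the second. Hence,
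\begin{equation}\label{eq:polarrate}
\frac{\ln2}{n}\sum_l|\Ic_l|\geq R^*-2m(n^{-1}+n^{-c}).
\end{equation}

\emph{Encoding.} Following~\cite{HY}, draw independent thresholds $\tau_{l,i}$ and $\tau_i$, uniform on $[0,1]$, as part of the code. For $l=0,\dots,m-1$, the encoder generates $V_l^n=W_l^n\mathbf{F}_n$ in the order of the indices. Let $\pi_{l,i}=\Prob\{V_{l,i}=1|V_l^{i-1},W_{<l}^n\}$, computed under the i.i.d.\ law. If $i\in\Ic_l$, then $V_{l,i}$ is a message bit. Otherwise, $V_{l,i}=\mathbf{1}\{\tau_{l,i}<\pi_{l,i}\}$. After all levels are filled, let $w$ be the code symbol at time $i$. The encoder sends $\delta w$ if $\tau_i<\Prob\{U\geq0|W=w\}$, and zero otherwise.

\emph{Decoding.} At level $l$, the receiver has $W_{<l}^n$ and, by~\eqref{eq:level}, the vector $V_l^n\oplus Z_l^n\mathbf{F}_n$. For $i\notin\Ic_l$, it repeats the encoder's computation of $V_{l,i}$. For $i\in\Ic_l$, it knows the first $i-1$ entries of $Z_l^n\mathbf{F}_n$. It takes the most likely value of the $i$th entry under the i.i.d.\ Bernoulli$(z_l)$ law, which determines $V_{l,i}$. This is the successive cancellation rule for BSC$(z_l)$.

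\emph{Complexity.} Summing~\eqref{eq:U} over a residue class gives, for $0\leq w<2^l$,
\[
\Prob\{U\bmod2^l=w\}=\frac{\kappa\,r^w}{1-r^{2^l}}+\frac{\kappa\,s^{2^l-w}}{1-s^{2^l}},
\]
where the first term is the contribution of $U\geq0$. All the single-symbol probabilities used above are ratios of such expressions. Each level therefore costs $O(n\log n)$ operations.

\subsection{Error probability}

Represent the message bits as $V_{l,i}=\mathbf{1}\{\tau_{l,i}<1/2\}$ for $i\in\Ic_l$, using thresholds that the code leaves unused. Compare with an ideal experiment that has the same thresholds and noise, but uses $\mathbf{1}\{\tau_{l,i}<\pi_{l,i}\}$ at every index. In the ideal experiment, the triples $(W,X,N)$ are i.i.d.\ with the law given by~\eqref{eq:scheme}. At a high index, concavity of $\zeta\mapsto\sqrt{1-\zeta^2}$ gives
\[
\EE|2\pi_{l,i}-1|\leq\sqrt{1-(\beta^{(i)})^2}\leq n^{-2}.
\]
At the first index where the experiments differ, $\tau_{l,i}$ lies between $1/2$ and the ideal value of $\pi_{l,i}$. So they differ with probability at most $m/n$.

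In the ideal experiment, $Z\bmod Q=(D-W)\bmod Q$ has the law found in Section~\ref{sec:EM}, and each $Z_l^n$ is i.i.d.\ Bernoulli$(z_l)$. At a low index, the decision made from the true earlier entries is wrong with probability at most $n^{-2}$. Decoding therefore fails with probability at most $m/n$.

It remains to control the energy in the ideal experiment. We have $\EE X\leq S'$. By~\eqref{eq:U}, \eqref{eq:b}, and $\delta\leq1$,
\[
\EE X^2\leq\delta^2\,\EE(U^+)^2=S'\delta\,\frac{1+r}{1-r}=S'\Big(2S'+\delta\coth\frac\delta2\Big)\leq3aS,
\]
where $a$ and $\theta$ refer to the actual SNR $S$. Also, $C>4\epsilon$ implies $\theta=1-e^{-C}\geq\epsilon$. By Chebyshev's inequality,
\[
\Prob\Big\{\sum_iX_i>nS\Big\}\leq\frac{3aS}{n\epsilon^2S^2}\leq\frac{3}{n\epsilon^3}.
\]

In the actual experiment, the probability of a decoding error or an energy violation is thus at most $(2m+3\epsilon^{-3})/n$. Fix values of the code's thresholds for which this bound holds, and replace each codeword that violates the energy constraint by the zero word. Since $m/\epsilon\geq2$, there is an absolute $\mu$ such that $n\geq(m/\epsilon)^\mu$ ensures that $t\geq t_0$, that this error bound is at most $n^{-1/2}$, and that the rate in~\eqref{eq:polarrate} is at least $C-4\epsilon$. This completes the proof.

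\end{document}
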